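# Detection Limits for Normal Mixture Models: The Exact Boundary of the Variational Bayes Test against Sparse Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kariya and Watanabe constructed a test of homogeneity for normal mixtures from the variational free energy. We determine how much signal this test needs when a sparse second component lies at $\rho\sqrt{2\log n}$. The prior $\mathrm{Beta}(\phi,\phi)\times\mathcal N(0,\sigma^2)$ is fixed, and the free energy is minimized globally. For $0<\rho\le1$, the limiting power jumps from the level to one when the Kullback–Leibler divergence of the sample crosses an explicit positive multiple of $\log n$. For a fixed number of outliers, the jump occurs at an explicit value of $\rho$ greater than one. For every $\sigma$, both boundaries are uniquely minimized at the phase transition point $\phi=1$. For $\phi\ge1$, we also give alternatives that the variational test detects while the exact marginal likelihood ratio test with the same prior is asymptotically powerless.

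## 1. Introduction

Normal mixtures describe populations that consist of several groups, and the first question in applying them is whether a second group is present at all. This is the problem of testing homogeneity. The null hypothesis is a singular set of the model, so the classical theory of likelihood ratios fails [1, 2]. Penalized likelihoods are one established remedy [3].

Kariya and Watanabe [4] proposed to use the variational free energy as the test statistic, and called the result the VB test. They found a phase transition at the value $\phi=1$ of the Dirichlet hyperparameter and obtained the null distribution for $\phi>1$. They interpreted the phase $\phi<1$ as a test for outliers, and advised choosing $\phi$ according to the purpose. Making this choice requires the power of the test, which they did not study.

The leading term of the variational free energy of mixtures was studied by Watanabe and Watanabe [5], and Wang and Yang [6] obtained matching bounds. The closest recent work is that of Pham, Le and Ho [7]. They derived weak limits of variational estimators below, at and above the critical value, and the optimized objective in a Gaussian example. The results of [6, 7] concern a fixed true distribution and a compact parameter space. They therefore do not cover a small group that moves away from the origin as the sample size $n$ grows.

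For such sparse alternatives, Ingster [8] and Donoho and Jin [9] found the power of $n$ at which the mixture ratio becomes detectable. Porter and Stewart [10] compared the likelihood ratio test with higher criticism on a finer scale. To our knowledge, the corresponding limits of the VB test have not been determined.

In this paper, we determine them for every fixed $\phi>0$ and prior variance $\sigma^2>0$, using the global minimum of the free energy. We place the second component at $\rho\sqrt{2\log n}$ and prove a lower bound on the required signal, together with a matching upper bound (Theorem 3). For example, when $0<\rho<1/2$, the boundary for the mixture ratio is
$$
a_n\sim\sqrt{\{|\phi-1|+2(\phi-1+\sigma^{-2})\rho^2\}\log n}\;\,n^{-1/2-\rho^2}.\tag{1}
$$
At any fixed fraction of this value smaller than one, the power of the VB test tends to its level, although a consistent test exists. We also find the boundary for $1/2\le\rho\le1$ and for a fixed number of outliers.

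For each $\sigma$, the critical point $\phi=1$ is the unique minimizer of all these boundaries (Theorem 4). In particular, every $\phi<1$ is strictly worse than $\phi=1$ even against a single outlier. Finally, for $\phi\ge1$, replacing the variational approximation by the exact marginal likelihood strictly increases the required signal (Theorem 5).

## 2. Hypothesis test and sparse alternatives

In this section, we define the test, the alternatives, and the functions that describe the boundary.

Let $f$ and $\Phi$ be the standard normal density and distribution function, and let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. The model is
$$p(x|a,b)=(1-a)f(x)+af(x-b),$$
and the null hypothesis is that $X_1,\dots,X_n$ are i.i.d. from $f$. Under the prior, $a\sim\mathrm{Beta}(\phi,\phi)$ and $b\sim\mathcal N(0,\sigma^2)$ are independent. We write $m$ for a fitted value of $b$ and put
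$$
L=\log n,\quad\lambda=\sigma^{-2},\quad e_m(x)=e^{mx-m^2/2},\quad
\ell_n(a,m)=\sum_{i=1}^n\log\{1-a+ae_m(X_i)\}.
$$
The marginal likelihood ratio $\Lambda_n$ is the prior mean of $e^{\ell_n}$.

Let $F$ be the minimum of the variational free energy over all distributions under which the labels are independent of the parameters. Let $F_0=-\sum_i\log f(X_i)$. Optimizing the parameter factor, as in [4, Section 3], gives
$$
F_0-F=\max_{y\in[0,1]^n}\Big\{\sum_iH(y_i)+\log\frac{\mathrm B(N+\phi,n-N+\phi)}{\mathrm B(\phi,\phi)}-\frac12\log\Big(1+\frac N\lambda\Big)+\frac{(\sum_iy_iX_i)^2}{2(N+\lambda)}\Big\},\tag{2}
$$
where $N=\sum_iy_i$, $H$ is the binary entropy, and $\mathrm B$ is the beta function.

Fix a level $\gamma\in(0,1)$. The *VB test* rejects when $F_0-F$ exceeds its null $(1-\gamma)$-quantile. The *exact Bayes test* does the same with $\Lambda_n$. Along a sequence of alternatives, a test is *powerless* if its rejection probability tends to $\gamma$, and *consistent* if this probability tends to one.

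From now on $b=\rho\sqrt{2L}$ with $\rho$ fixed. We consider two kinds of alternatives.

* **Sparse mixtures.** The sample is i.i.d. from $p(\cdot|a_n,b)$, where $0<\rho\le1$. The signal strength is $\theta_n=n\,\mathrm{KL}(a_n)/L$. Here $\mathrm{KL}(a)=\int p(x|a,b)\log\{p(x|a,b)/f(x)\}\,dx$, which is strictly increasing in $a$.
* **Outliers.** A fixed number $k\ge1$ of the independent observations follow $\mathcal N(b,1)$, where $\rho>0$. The others follow $\mathcal N(0,1)$.

For $s>0$, define
$$
\beta(s)=\begin{cases}\frac12+s^2&(s\le\frac12)\\2s-s^2&(\frac12\le s\le1)\\1&(s\ge1),\end{cases}
\qquad
\kappa_\phi(s)=\lambda s^2+(\phi-1)_+\beta(s)+(1-\phi)_+\{1-\beta(s)\}.
$$
The function $\beta$ is the exponent found in [8, 9]. It satisfies $\beta(s)\ge2s-s^2$, with equality exactly on $[1/2,1]$. We will see that $\kappa_\phi(s)L$ is the free energy cost of a component with mean $s\sqrt{2L}$ and ratio $n^{-\beta(s)}$.

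Put $\chi(x)=x-\log(1+x)$ and $\zeta(x)=(1+x)\log(1+x)-x$. For $x,w\ge0$, differentiation shows that
$$
x\log(1+w)\le\chi(w)+\zeta(x),\qquad\chi(x)\le\zeta(x),\qquad\zeta(2x)\le4\zeta(x),\tag{3}
$$
with equality in the first relation when $w=x$. For $\rho,s\in(1/2,1)$, let
$$
I_\rho=\int_{\mathbb R}\zeta(e^{\rho z})e^{-z}dz,\qquad
J_\rho(s)=\sup_{r\ge0}\int_{\mathbb R}\{e^{\rho z}\log(1+re^{sz})-\chi(re^{sz})\}e^{-z}dz.
$$
The fraction of the signal recovered by a component at $s\sqrt{2L}$ will be
$$
R_\rho(s)=\begin{cases}1&(\rho\le\frac12,\ s=\rho)\\J_\rho(s)/I_\rho&(\frac12<\rho<1,\ \frac12<s<1)\\s&(\rho=1,\ \frac12\le s\le1)\\0&(\text{otherwise}).\end{cases}
$$
By (3), $0\le R_\rho(s)\le1=R_\rho(\rho)$.

Below, "w.h.p." means with probability tending to one. The positive constants $c,C$ may depend on the fixed parameters.

## 3. Variational free energy as a penalized likelihood

In this section, we compare (2) with $\ell_n$ for an arbitrary sample. Bounding the variational free energy through a likelihood goes back to [5]. Define
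$$\omega_0(x)=x\log x-x-\log\Gamma(x+\phi),\qquad\omega_1(x)=\omega_0(x)+\tfrac12\log(1+x/\lambda).$$
Let $Q_n(\alpha)$ be $\omega_1(n\alpha)+\omega_0(n-n\alpha)$ minus its minimum over $\alpha\in[0,1]$.

By Stirling's formula, the continuous functions $\omega_0(x)-(\frac12-\phi)\log(1+x)$ and $\omega_1(x)-(1-\phi)\log(1+x)$ have finite limits as $x\to\infty$. Hence, uniformly in $\alpha$,
$$
Q_n(\alpha)=(1-\phi)\log\Big(\alpha+\frac1n\Big)+\Big(\frac12-\phi\Big)\log\Big(1-\alpha+\frac1n\Big)+(1-\phi)_+L+O(1).\tag{4}
$$

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions, and put $\alpha=N/n$. We have $\sum_i\mathrm{kl}(y_i,\alpha)=nH(\alpha)-\sum_iH(y_i)$. The last term of (2) equals $\max_m\{m\sum_iy_iX_i-(N+\lambda)m^2/2\}$. Thus $F_0-F$ differs by a nonrandom constant from $T_n=\max_{y,m}W(y,m)$, where
$$
W(y,m)=\sum_i\{y_i\log e_m(X_i)-\mathrm{kl}(y_i,\alpha)\}-\frac{\lambda m^2}2-Q_n(\alpha).
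$$
We use $T_n$ as the test statistic. Taking $m=0$ and all $y_i$ equal to a zero of $Q_n$ gives $W=0$.

**Lemma 1.** *For every sample and all $y,m$,*
$$W(y,m)\le\ell_n(\alpha,m)-\lambda m^2/2-Q_n(\alpha).\tag{5}$$
*There is a constant $C$ such that, for every sample, all $0<a\le1/4$ and all $m$,*
$$T_n\ge\ell_n(a,m)-\lambda m^2/2-Q_n(a)-C.\tag{6}$$

*Proof.* We have $\log(1-a+ae^t)=\max_y\{yt-\mathrm{kl}(y,a)\}$, which gives (5). For $t=\log e_m(X_i)$ the maximizer is $y_i=ae_m(X_i)/\{1-a+ae_m(X_i)\}$. Since $\sum_i\mathrm{kl}(y_i,a)=\sum_i\mathrm{kl}(y_i,\alpha)+n\,\mathrm{kl}(\alpha,a)$, these weights satisfy
$$W(y,m)=\ell_n(a,m)+n\,\mathrm{kl}(\alpha,a)-\lambda m^2/2-Q_n(\alpha).\tag{7}$$
If $\alpha\ge1/2$, then $n\,\mathrm{kl}(\alpha,a)\ge n/8$ while $Q_n=O(L)$, so (6) follows.

If $\alpha<1/2$, put $z=|\sqrt{n\alpha}-\sqrt{na}|$. The Hellinger bound gives $n\,\mathrm{kl}(\alpha,a)\ge z^2$. Since $\log(1+x^2)$ is 1-Lipschitz, (4) gives $Q_n(\alpha)\le Q_n(a)+|1-\phi|z+C$. As $|1-\phi|z-z^2$ is bounded above, (6) follows again. ∎

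## 4. Asymptotic form of the free energy under sparse alternatives

Both test statistics are symmetric in the observations. Conditioning on the labels, we may therefore study the sample
$$X_i=Z_i+b\,1\{i\le k\}\qquad(1\le i\le n),\tag{8}$$
where $k=k_n$ is nonrandom. We treat $|m|\le\eta\sqrt{2L}$ and $|m|\ge\eta\sqrt{2L}$ separately, for a small constant $\eta\in(0,1/2)$.

### 4.1 Asymptotic form when the fitted mean is small

Let $T_n^0(X)$ be the maximum of $W$ over $|m|\le\eta\sqrt{2L}$. Let $T_n^0(Z)$ be the same quantity for the null sample $Z_1,\dots,Z_n$. We show that the two lead to the same decision. An $o_p(1)$ bound on their difference would not suffice, because for $\phi<1$ the statistic fluctuates on the scale $1/n$.

The three cases in the proof parallel the regimes found for compact parameter spaces in [7], including the gap $\Delta$ at the critical point. The null limit for $\phi>1$ is that of [4], and the score process is the one used in [1, 2].

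**Theorem 1.** *In (8), let $\rho>0$ and $k\le n^{1/2-c}$ for some $c>0$, and let $\eta$ be sufficiently small. Then $T_n^0(X)$ and $T_n^0(Z)$ are $O_p(1)$. For every real sequence $t_n$, the probability that $t_n$ lies in the closed interval between them tends to zero.*

*Proof.* **Step 1: expansion of the likelihood.** Put $\psi(m)=\operatorname{sgn}(m)\sqrt{e^{m^2}-1}$ and
$$
h_m(x)=\frac{e_m(x)-1}{\psi(m)}=\frac m{\psi(m)}\int_0^1(x-tm)e_{tm}(x)\,dt,\qquad V_n(m)=\frac1{\sqrt n}\sum_{i=1}^nh_m(Z_i).
$$
The function $h_m$ is smooth in $m$, with $h_0(x)=x$, so $\xi_n=V_n(0)$ is standard normal. Direct calculation gives $Eh_m(Z)=0$, $Eh_m(Z)^2=1$, and
$$
E(\partial_mh_m(Z))^2=\frac{e^{m^2}(e^{m^2}-1-m^2)}{(e^{m^2}-1)^2}\le1,\qquad|h_m(x)|+|\partial_mh_m(x)|\le C(1+x^2+m^2)e^{|mx|}.
$$
On a unit interval, every smooth $g$ satisfies $\sup g^2\le\int(2g^2+g'^2)$. Summing over unit intervals, we obtain
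$$E\sup_m\frac{V_n(m)^2}{(1+|m|)^{3/2}}\le C.\tag{9}$$
The derivative bound also makes $V_n$ tight in $C[-K,K]$ for every $K$. So $V_n$ converges in law, locally uniformly, to a continuous centered Gaussian process $V$, which also satisfies (9).

Apply the same inequality to $g(m)=n^{-1}\sum_ih_m(Z_i)^2-1$. Since $E(g^2+g'^2)\le Ce^{Cm^2}/n$, we get $g=o_p(1)$ uniformly on $|m|\le\eta\sqrt{2L}$ when $\eta$ is small.

W.h.p., all $|X_i|$ and $|Z_i|$ are at most $(1+\rho)\sqrt{2L}$. For small $\eta$, all $|h_m(X_i)|$ and $|h_m(Z_i)|$ are then at most $n^{\min(c/2,1/8)}$. Replacing $Z_i$ by $X_i$ therefore changes $V_n$ and $g$ by $o(1)$, uniformly in this range of $m$.

With $\tau=\sqrt n\,a\psi(m)$, we have $\ell_n=\sum_i\log\{1+\tau h_m(X_i)/\sqrt n\}$. Hence, uniformly for $|m|\le\eta\sqrt{2L}$ and $|\tau|\le n^{1/4}$,
$$\ell_n(a,m)=\tau\{V_n(m)+o_p(1)\}-\tfrac12\tau^2\{1+o_p(1)\}.\tag{10}$$
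By (9), on the same set,
$$\ell_n(a,m)-\lambda m^2/2\le O_p(1)-\tau^2/4-\lambda m^2/4.\tag{11}$$
The function $\ell_n$ is concave in $a$ and vanishes at $a=0$. So (10) at $|\tau|=n^{1/4}$ shows that, w.h.p., $\ell_n\le-\sqrt n/3$ whenever $|\tau|\ge n^{1/4}$.

Since $T_n^0\ge0$, it follows from (5) that $T_n^0=O_p(1)$. Moreover, at a maximizer, with $a=\alpha$,
$$\tau=O_p(1),\qquad m=O_p(1),\qquad Q_n(\alpha)=O_p(1).\tag{12}$$

**Step 2: trial weights.** Let $m=O_p(n^{-1/2})$ and take $y_i=\alpha+\alpha(1-\alpha)m(X_i-\bar X)$. These weights have mean $\alpha$ and lie in $[0,1]$ w.h.p. Uniformly in $i$ and $\alpha$,
$$\mathrm{kl}(y_i,\alpha)=\tfrac12\alpha(1-\alpha)m^2(X_i-\bar X)^2\{1+o_p(1)\}.$$
The sample variance tends to one in probability, so
$$W(y,m)=n\alpha m\bar X-\tfrac12m^2\{n\alpha^2+\lambda+n\alpha\,o_p(1)\}-Q_n(\alpha).\tag{13}$$
Note also that $\sqrt n\bar X=\xi_n+o(1)$.

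**Step 3: bounded counts.** Fix $K$, and suppose that $Q_n$ has a zero $\nu_n/n$ with $\nu_n\le K$ for all large $n$. Let $T_n^K$ be defined as $T_n^0$ with the additional constraint $N\le K$. We claim that
$$
nT_n^K=\Psi_n(\xi_n^2)+o_p(1),\qquad\Psi_n(z)=\max_{0\le N\le K}\Big\{\frac{N^2z}{2\lambda}-nQ_n(N/n)\Big\}.\tag{14}
$$
The lower bound follows from (13) with $m=N\bar X/\lambda$.

For the upper bound, $T_n^K\ge0$, so (12) holds at its maximizer. Hence $|\tau|=O_p(1)|m|/\sqrt n$. Then (5) and (10) give $0\le O_p(1)|m|/\sqrt n-\lambda m^2/2$, so $m=O_p(n^{-1/2})$. Using (5) and (10) again,
$$nT_n^K\le N\sqrt n\,m\xi_n-\lambda nm^2/2-nQ_n(N/n)+o_p(1),$$
which proves (14).

Every limit point of $\nu_n$ minimizes $\omega_1$ on $[0,K]$, and $\omega_1'(0+)=-\infty$. Hence $\nu_n$ stays away from zero. The function $\Psi_n$ is convex, with $\Psi_n(0)=0$ and $\Psi_n(z)\ge\nu_n^2z/(2\lambda)$. Its slopes are therefore bounded below by a positive constant.

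Call a sequence $Y_n$ *diffuse* if $\lim_{\varepsilon\to0}\limsup_n\sup_tP(|Y_n-t|\le\varepsilon)=0$. We have shown that $\Psi_n(\xi_n^2)$ is diffuse.

**Step 4: the case $\phi\ne1$.** All the expansions hold for both samples, with the same $V_n$ and $\xi_n$. It suffices to show that, after a common rescaling, both statistics equal the same diffuse sequence up to $o_p(1)$.

Let $\phi>1$. By (4) and (12), $1/\alpha=O_p(1)$ at a maximizer, so $m=O_p(n^{-1/2})$. Then (5) and (10) give $T_n^0\le\xi_n^2/2+o_p(1)$. The zeros of $Q_n$ stay away from $0$. Taking such a zero $\alpha$ and $m=\bar X/\alpha$ in (13) gives the reverse inequality. Thus $T_n^0=\xi_n^2/2+o_p(1)$.

Let $\phi<1$. By (4) and (12), $N=O_p(1)$ at a maximizer. Hence $\tau=o_p(1)$, and (5) forces $Q_n(\alpha)=o_p(1)$. By (4), there is a fixed $K$ such that, for large $n$, $Q_n\ge1$ whenever $N>K$. So $T_n^0=T_n^K$ w.h.p., and (14) applies.

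**Step 5: the case $\phi=1$.** Put
$$\Delta=\omega_1(\infty)-\inf\omega_1\ge0,\qquad U_n=\sup_{\tau m\ge0}\{\tau V_n(m)-\tau^2/2-\lambda m^2/2\}.$$
By Step 1, $U_n$ converges in law to the variable $U$ defined in the same way from $V$.

We first check that $U$ has no atoms. It is a supremum of countably many affine functions of $V$. So $t\mapsto P(U\le t)$ is log-concave, by the log-concavity of Gaussian measures [11] and finite-dimensional approximation. By (9), $V(m)/(1+|m|)$ is a centered Gaussian element of $C_0(\mathbb R)$, so its norm is below any $\varepsilon>0$ with positive probability. On that event $U\le\varepsilon^2$, provided $\varepsilon^2\le\lambda/2$. The distribution function is thus positive on $(0,\infty)$, and hence continuous there. Finally, $U\ge V(0)^2/2>0$ almost surely. Therefore $U_n$ is diffuse.

For $\phi=1$ the function $\omega_0$ is decreasing, and $\omega_0(n-N)-\omega_0(n)\to0$ when $N/n\to0$. It follows that $Q_n(\alpha)\ge\omega_1(n\alpha)-\inf\omega_1-o(1)$ uniformly in $\alpha$. It also follows that $Q_n(\alpha)\to\Delta$ when $\alpha\to0$ and $n\alpha\to\infty$.

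Given $\varepsilon>0$, choose $K$ with $\omega_1\ge\omega_1(\infty)-\varepsilon/2$ on $[K,\infty)$. By (5), (10) and (12), a maximizer satisfies
$$W\le o_p(1)\ \text{ if }N\le K,\qquad W\le U_n-\Delta+\varepsilon/2+o_p(1)\ \text{ if }N>K.\tag{15}$$
Conversely, let $(\tau,m)$ range over a compact subset of $\{\tau m>0\}$, and use the weights in (7) with $a=\tau/\{\sqrt n\psi(m)\}$. Their denominators and $n^{-1}\sum_ie_m(X_i)$ are uniformly $1+o_p(1)$. Hence $\alpha=a\{1+o_p(1)\}$ and $Q_n(\alpha)=\Delta+o_p(1)$. Enlarging the compact set and using (9), (10) and the tightness of $V_n$, we get $T_n^0\ge U_n-\Delta-o_p(1)$. Therefore
$$T_n^0=(U_n-\Delta)_++o_p(1).$$

If $\Delta=0$, this completes the proof. If $\Delta>0$, take $\varepsilon<\Delta$, so that Step 3 applies to $K$. On $\{U_n>\Delta+\varepsilon\}$, both statistics equal $U_n-\Delta+o_p(1)$. On $\{U_n<\Delta-\varepsilon\}$, (15) gives $T_n^0=T_n^K$ outside an event of vanishing probability, and (14) applies. Both approximating sequences are diffuse. The limiting probability of the remaining event tends to zero with $\varepsilon$. ∎

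### 4.2 Asymptotic form when the fitted mean is of order $\sqrt{\log n}$

Fix $M\ge2(1+\rho)$. For a point $(a,m)$ with $a<1$ and $m\neq0$, write
$$s=\frac m{\sqrt{2L}},\quad u=\frac a{1-a},\quad v=u\,n^{\beta(|s|)},\quad w=ue_m,$$
$$D=nE\chi(w(Z)),\qquad A=\sum_{i\le k}\log\{1+w(X_i)\}.$$
We omit the argument $Z$ inside expectations. The quantity $D$ increases continuously from $0$ to $\infty$ with $a$. Let
$$\mathcal R_n=\{(a,m):\eta\le|s|\le M,\ D\le L^2\}.$$
The following lemma is proved in the appendix.

**Lemma 2.** *(a) Let $p=2$, $1/|s|$ or $1$ according as $|s|\le1/2$, $1/2\le|s|\le1$ or $|s|\ge1$. Uniformly for $\eta\le|s|\le M$,*
$$cL^{-1/2}\min(v,v^2)\le D\le nEw^p=v^p.$$
*In particular, $v\le L^3$ on $\mathcal R_n$ for large $n$.*

*(b) If $k\le\sqrt n$, then $\ell_n=A-D+o_p(1)(D+L)$ uniformly on $\mathcal R_n$.*

We consider (8) in two settings, each with a gain function $G$ on $(0,\infty)$. We set $G(s)=0$ for $s<0$.

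* **(S)** Here $0<\rho\le1$ and $\theta>0$. The ratio $a_*$ solves $n\,\mathrm{KL}(a_*)=\theta L$, and $k\le(1+o(1))na_*$. The gain is $G(s)=\theta R_\rho(s)$.
* **(O)** Here $\rho>0$ and $k\ge0$ is fixed. The gain is $G(s)=k[2\rho s-s^2-\beta(s)]_+$.

We first record the size of $a_*$. Let $u_*,v_*,w_*$ correspond to the point $(a_*,b)$. At $m=b$ we have the identity $\mathrm{KL}(a)=(1-a)E\zeta(w)+a+\log(1-a)$. By (3) and Lemma 2(a), $n\,\mathrm{KL}(a)\ge cL^{5/2}$ at $v=L^3$. Monotonicity then gives, for large $n$,
$$v_*\le L^3,\qquad nE\zeta(w_*)\sim\theta L.\tag{16}$$
Since $\beta(\rho)>1/2$, Theorem 1 and Lemma 2(b) apply in (S).

If $\rho<1$, then $\zeta(x)\le Cx^p$ for $p=\min(2,1/\rho)>1$. So $v_*\to\infty$ by Lemma 2(a). If $\rho\le1/2$, exponential tilting gives
$$nE\zeta(w_*)=v_*^2\,E\{\zeta(Y)/Y^2\},\qquad Y=v_*n^{2\rho^2-1/2}e^{bZ}.$$
The bounded function $\zeta(x)/x^2$ tends to $1/2$ at zero and to $0$ at infinity. Hence
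$$v_*^2\sim2\theta L\quad(\rho<1/2),\qquad v_*^2\sim4\theta L\quad(\rho=1/2).\tag{17}$$
If $\rho=1$, tilting gives $nE\zeta(w_*)=v_*\{E\log(1+v_*e^{bZ})+O(1)\}$. With (16), this forces $v_*\ge1$ eventually, and then
$$na_*\sim v_*\sim\theta\sqrt{\pi L}.\tag{18}$$
In all cases $na_*\to\infty$.

**Theorem 2.** *In settings (S) and (O), the following hold.*

*(i) W.h.p., $\ell_n\le0$ at all points with $|s|>M$, and $\ell_n\le-L^2/3$ at all points outside $\mathcal R_n$ with $\eta\le|s|\le M$.*

*(ii) There are nonrandom functions $G_n$ such that $\ell_n\le LG_n+o_p(L)$ uniformly on $\mathcal R_n$. If, along a subsequence, points of $\mathcal R_n$ satisfy $s\to s_0$ and $L^{-1}\log(1/a)\to\beta(|s_0|)+\delta$ with $\delta\in[0,\infty]$, then*
$$\limsup G_n(a,m)\le[G(s_0)-\delta]_+.$$

*(iii) In (S), assume also $k\sim na_*$. For every fixed $s$ with $G(s)>0$ and every $\varepsilon>0$, there is a nonrandom $a=n^{-\beta(s)+o(1)}$ such that $\ell_n(a,s\sqrt{2L})\ge\{G(s)-\varepsilon\}L$ w.h.p.*

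*Proof.* W.h.p., $e_m(X_i)\le1$ for all $i$ and all $|s|>M$. This gives the first part of (i). By concavity in $a$, the second part needs to be checked only where $D=L^2$. Since $A$ increases with $k$, we may assume $k\sim na_*$ when bounding $A$ in (S). In (iii) we may choose $\eta<s<M$.

**Outliers.** Uniformly on $\mathcal R_n$, we have $A=LG_n+O_p(\sqrt L)$, where
$$G_n=k[L^{-1}\log u+2\rho s-s^2]_+.$$
Lemma 2 gives (i) and (ii). For (iii), take $v=1$, so that $D\le1$.

**Sparse mixtures with $\rho=1$.** Here $\log w(X_i)=dL+mZ_i$ for $i\le k$, where $d=L^{-1}\log u+2s-s^2$. On $\mathcal R_n$ we have $dL\le3\log L$. By (18), $\max_{i\le k}|Z_i|\le\log L$ w.h.p., and then $A\le k\log2$ whenever $d\le-L^{-1/4}$. At the other points $m>0$ for large $n$, and the law of large numbers gives
$$A\le m\sum_{i\le k}(Z_i)_++O(k\log L)=s\theta L+o_p(L).$$
Take $G_n=\theta s_+1\{d>-L^{-1/4}\}$. In (ii), the limit of $d$ is negative unless $\delta=0$ and $s_0\in[1/2,1]$. So Lemma 2 gives (i) and (ii). For (iii), take $v=1$. Then $d=0$, $D\le1$ and $A\ge m\sum_{i\le k}(Z_i)_+$.

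**Sparse mixtures with $\rho<1$: reduction to expectations.** We use the following result of Jaeschke [12]. As $j\to\infty$,
$$\Omega_j=\sup_{x\in\mathbb R}\frac{|\#\{i\le j:Z_i\le x\}-j\Phi(x)|}{\sqrt{j\Phi(x)\{1-\Phi(x)\}}}=O_p(\sqrt{\log\log j}).\tag{19}$$
By (16), $k\le2L^3n^{(1-\rho)^2}$. Hence $\max_{i\le k}|X_i|\le\sqrt{2L}+C(\log L)/\sqrt L$ w.h.p. Since $\beta(|s|)\ge2|s|-s^2$ and $v\le L^3$, every term of $A$ is then at most $C\log L$, uniformly on $\mathcal R_n$.

Each set $\{x:\log(1+w(x))>t\}$ is a half-line. If it has probability $q$ under $\mathcal N(b,1)$, the number of $X_1,\dots,X_k$ in it is at most
$$kq+\Omega_k\sqrt{kq}\le(1+L^{-1/2})kq+\sqrt L\,\Omega_k^2.$$
Integrating over $0<t\le C\log L$, we obtain, uniformly on $\mathcal R_n$,
$$A\le(1+o(1))\bar A+o_p(L),\qquad\bar A=nE\{w_*\log(1+w)\}.$$
By (3) with $x=2w_*$, and by (16), $\bar A\le D/2+CL$. Lemma 2(b) now shows that, w.h.p., $\ell_n\le-D/3$ at all points of $\mathcal R_n$ where $D/L$ exceeds a large constant. This proves (i), and also the uniform bound in (ii) with
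$$G_n=(\bar A-D)_+/L.$$

Suppose that $\delta>0$. By Lemma 2(a), eventually $D\le t^2$, where $t=n^{-\delta'}$ for some $\delta'>0$. Using (3) with $x=tw_*$ and $p=\min(2,1/\rho)$ gives $\bar A\le D/t+Ct^{p-1}L^6\to0$. So for (ii) it remains to prove $\limsup G_n\le G(s_0)$.

For (iii) we will use Lemma 2(b) and Chebyshev's inequality, with
$$EA\sim\bar A,\qquad\operatorname{Var}A\le(1+o(1))\,nE\{w_*\log^2(1+w)\}.\tag{20}$$

We also use the tail scaling that underlies the infinitely divisible limits in [8]. Define $x_n>0$ by $nf(x_n)=L\sqrt{2L}$, and put $x=x_n+z/\sqrt{2L}$. Since $x_n\sim\sqrt{2L}$,
$$\frac nLf(x)\,dx=\mu_n(z)\,dz,\qquad\mu_n(z)=\exp\Big(-\frac{x_nz}{\sqrt{2L}}-\frac{z^2}{4L}\Big)\to e^{-z}.$$
For each $\varepsilon>0$, eventually $\mu_n(z)\le e^{-z+\varepsilon|z|}$ for all $z$. In this coordinate, $w=r_ne^{sz}$ and $w_*=r_n^*e^{\rho z}$, where $r_n=w(x_n)$ and $r_n^*=w_*(x_n)$.

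**The range $\rho\le1/2$.** If $s_0=\rho$, then (3) and (16) give $\limsup G_n\le\theta$. Otherwise, use $\log(1+w)\le w^q/q$ for $0<q\le1$ to get
$$\bar A\le CL^6\,n^{1/2-\rho^2-q\beta(|s|)+2qs\rho+q(q-1)s^2}.$$
For $|s|\le1/2$ and $q=1$, the exponent is $-(s-\rho)^2$. For $|s|>1/2$ and $q=1/(2|s|)$, it is at most $-(\rho-\operatorname{sgn}(s)/2)^2$. Hence $\bar A\to0$, except possibly when $\rho=1/2$ and $s_0>1/2$.

In that case $r_n^*\to0$, by (16) and Fatou's lemma, because $\int\zeta(re^{z/2})e^{-z}dz=\infty$ for every $r>0$. Also, $G_n>0$ implies $D=O(L)$, which bounds $r_n$. Therefore
$$G_n\le r_n^*\int e^{z/2}\log(1+Ce^{sz})\mu_n(z)\,dz\to0,$$
since the integral stays bounded for $s_0>1/2$. This proves (ii).

For (iii), take $a=a_*$. Then $\bar A-D=nE\zeta(w_*)\sim\theta L$ and $D=O(L)$. Since $\log^2(1+x)\le x$, (17) and (20) give $\operatorname{Var}A=O(L)$.

**The range $1/2<\rho<1$.** For fixed $r$, dominated convergence gives $\int\zeta(re^{\rho z})\mu_n\,dz\to r^{1/\rho}I_\rho$. By (16) and monotonicity, $r_n^*\to r^*=(\theta/I_\rho)^\rho$. We have
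$$\frac{\bar A-D}L=\int\{w_*\log(1+w)-\chi(w)\}\mu_n\,dz.\tag{21}$$
By (3), the integrand is at most $\zeta(w_*)\mu_n$, which has a fixed integrable majorant. Pass to a subsequence with $r_n\to r\in[0,\infty]$ and apply the reverse Fatou lemma. The upper limit of (21) is $-\infty$ if $r=\infty$. Otherwise it is at most
$$\int\{r^*e^{\rho z}\log(1+re^{s_0z})-\chi(re^{s_0z})\}e^{-z}dz.\tag{22}$$
For $s_0\in(1/2,1)$, a translation of $z$ shows that the supremum of (22) over $r$ is $(r^*)^{1/\rho}J_\rho(s_0)=\theta R_\rho(s_0)$.

For other $s_0$, (22) is $0$ when $r=0$ and $-\infty$ when $r>0$. Indeed, the expression in braces is at most $\{\zeta(2r^*e^{\rho z})-\chi(re^{s_0z})\}/2$, and $\int\chi(re^{s_0z})e^{-z}dz=\infty$. This proves (ii).

For (iii), fix $s\in(1/2,1)$ and let $r_n=r>0$ nearly maximize (22) with $s_0=s$. Then $u=r/e_m(x_n)=n^{-\beta(s)+o(1)}$. By dominated convergence, $\bar A$, $D$ and the variance bound in (20) are $O(L)$, and (21) converges to (22). ∎

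## 5. Detection boundary as a function of the hyperparameter

We now compare the gain $G$ with the cost $\kappa_\phi$. Define
$$
\theta_\phi(\rho)=\inf_{s:\,R_\rho(s)>0}\frac{\kappa_\phi(s)}{R_\rho(s)},\qquad
\rho_{\phi,k}=\min_{s>0}\frac{s^2+\beta(s)+\kappa_\phi(s)/k}{2s}.\tag{23}
$$

**Theorem 3.** *Fix $\phi>0$, $\sigma>0$ and $\gamma\in(0,1)$.*

*(a) Against sparse mixtures with $0<\rho\le1$, the VB test is powerless if $\limsup\theta_n<\theta_\phi(\rho)$. It is consistent if $\liminf\theta_n>\theta_\phi(\rho)$.*

*(b) Against a fixed number $k\ge1$ of outliers, the VB test is powerless if $\rho<\rho_{\phi,k}$. It is consistent if $\rho>\rho_{\phi,k}$.*

*Proof.* We first work in settings (S) and (O). Suppose that $G(s)<\kappa_\phi(s)$ for all $s>0$. By (5) and Theorem 2(i), w.h.p. $W\le-\lambda\eta^2L$ whenever $|s|\ge\eta$ and $(\alpha,m)\notin\mathcal R_n$.

Since $v\le L^3$, every sequence of points of $\mathcal R_n$ has a subsequence as in Theorem 2(ii). Along it, (4) gives
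$$\frac{\lambda m^2/2+Q_n(a)}L\to\lambda s_0^2+(\phi-1)\min\{\beta(|s_0|)+\delta,1\}+(1-\phi)_+.$$
This limit is at least $\lambda\eta^2$ and at least $\kappa_\phi(|s_0|)-\delta$. Hence
$$\limsup\Big\{G_n-\frac{\lambda m^2/2+Q_n(a)}L\Big\}\le\max\{G(s_0)-\kappa_\phi(|s_0|),-\lambda\eta^2\}<0.$$
Apply this to points that approach the supremum of the nonrandom expression in braces. With (5), it shows that w.h.p. $W<0$ whenever $|s|\ge\eta$. Thus $T_n(X)=T_n^0(X)$ w.h.p.

The null hypothesis is setting (O) with $k=0$, so also $T_n(Z)=T_n^0(Z)$ w.h.p. By Theorem 1, the critical values $t_n$ are bounded and $P(T_n(Z)=t_n)\to0$, so the size tends to $\gamma$. By the same theorem, the decisions for $X$ and $Z$ agree w.h.p. The test is therefore powerless.

Suppose instead that $G(s)>\kappa_\phi(s)$ for some $s>0$, with $k\sim na_*$ in (S). Theorem 2(iii), (4) and (6) give $T_n\ge cL$ w.h.p., so the test is consistent. This remains true for larger $k$, because $\ell_n(a,m)$ increases in each $X_i$ when $m>0$.

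In (O), the two conditions on $G$ are equivalent to $\rho<\rho_{\phi,k}$ and $\rho>\rho_{\phi,k}$, respectively. This proves (b).

For (a), choose $\theta$ strictly between $\theta_\phi(\rho)$ and the given upper or lower limit of $\theta_n$. In the first case, $a_n\le a_*$ eventually, so the binomial number of shifted observations is at most $na_*+(na_*)^{2/3}$ w.h.p. In the second case, it is at least $na_*-(na_*)^{2/3}$ w.h.p. The conclusions above hold for every nonrandom sequence $k_n$ in the respective range, hence uniformly over that range. Averaging over the labels proves (a). ∎

For $\rho\le1/2$, the boundary is $\theta_\phi(\rho)=\kappa_\phi(\rho)=|\phi-1|/2+(\phi-1+\lambda)\rho^2$. Together with (17), this gives (1). The proof also shows that, below the boundary and for $\phi\ne1$, the VB test agrees w.h.p. with the two-sided test of the sample mean.

The lower bound is a limitation of the VB test rather than of the testing problem. If $\liminf\theta_n>0$, Theorem 2(iii) with $s=\rho$ provides nonrandom points at which $\ell_n\to\infty$ in probability. Rejecting when $\ell_n>\log(1/\gamma)$ at these points is consistent, and has size at most $\gamma$ by Markov's inequality. Similarly, the test based on $\max_i|X_i|$ detects one outlier for every $\rho>1$.

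The next theorem shows how far tuning $\phi$ can reduce this loss.

**Theorem 4.** *Fix $\sigma>0$, $0<\rho\le1$ and $k\ge1$. For every $\phi\ne1$,*
$$\theta_\phi(\rho)>\theta_1(\rho)\ge\frac{\min(\rho,1/2)^2}{\sigma^2},\qquad\rho_{\phi,k}>\rho_{1,k}=\sqrt{1+\frac1{2k\sigma^2}}.$$

*Proof.* We have $R_\rho\le1$, and $R_\rho(s)=0$ for $s<\min(\rho,1/2)$. This gives the lower bound on $\theta_1$. For $\phi>1$, it also gives $\theta_\phi\ge\theta_1+(\phi-1)/2$.

Let $\phi<1$. We have $\theta_1(\rho)\le\lambda\rho^2$ and $\theta_1(1)=\lambda/2$. So there is $s_1\in(0,1)$ with $\lambda s_1^2>\theta_1$. Splitting the infimum in (23) at $s_1$ gives
$$\theta_\phi\ge\min\{\lambda s_1^2,\ \theta_1+(1-\phi)(1-\beta(s_1))\}>\theta_1.$$

For outliers, the function $\beta(s)/s$ is convex and continuously differentiable, and strictly convex on $(0,1/2)$. At $\phi=1$, the second objective in (23) therefore has the unique minimizer $s=(4+2\lambda/k)^{-1/2}<1/2$, with the stated value. For $\phi\ne1$, we have $\kappa_\phi\ge\kappa_1$ everywhere, with strict inequality on $(0,1)$. Since the minimum in (23) is attained, $\rho_{\phi,k}>\rho_{1,k}$. ∎

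Finally, we ask whether computing the marginal likelihood exactly would help.

**Theorem 5.** *Fix $\phi\ge1$, $\sigma>0$ and $\gamma\in(0,1)$. The exact Bayes test is powerless against sparse mixtures with $0<\rho\le1$ and*
$$\limsup\theta_n<\theta_\phi(\rho)+\min(\rho,1/2)^2.$$
*For each fixed $k\ge1$, there is $\varepsilon>0$ such that it is powerless against $k$ outliers with $\rho<\rho_{\phi,k}+\varepsilon$. In both problems, there are therefore alternatives against which the VB test is consistent and the exact Bayes test with the same prior is powerless.*

*Proof.* As in Theorem 3, we reduce to (S) or (O). The assumptions give
$$G(s)<\kappa_\phi(s)+\beta(s)-\tfrac12=\lambda s^2+\phi\beta(s)-\tfrac12\qquad(s>0).\tag{24}$$
In (S), this holds because $R_\rho\le1$ and $\beta(s)-1/2\ge\min(\rho,1/2)^2$ wherever $R_\rho(s)>0$. In (O), it holds because adding the positive function $\beta-1/2$ to $\kappa_\phi$ strictly raises the attained minimum in (23). Condition (24) also holds under the null hypothesis.

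Choose $M$ with $\lambda M^2>1$. By Theorem 2(i), the points with $|s|\ge\eta$ outside $\mathcal R_n$ contribute $O_p(1/n)$ to $\Lambda_n$. For each $m$, the set of $a$ with $(a,m)\in\mathcal R_n$ has prior mass at most $C(L^3n^{-\beta(|s|)})^\phi$. So $\mathcal R_n$ contributes at most
$$n^{o_p(1)}\sup_{\mathcal R_n}n^{G_n-\lambda s^2-\phi\beta(|s|)}.$$
By Theorem 2(ii), (24) and the subsequence argument used above, this is $o_p(n^{-1/2})$.

Let $I(a)$ be the integral of $e^{\ell_n(a,m)}$ against the prior of $m$ over $|m|\le\eta\sqrt{2L}$. Change the variable to $\tau=\sqrt n\,a\psi(m)$, noting that $\psi'\ge1=\psi'(0)$. The range $|\tau|>n^{1/4}$ contributes at most $e^{-\sqrt n/3}$ w.h.p. By (11), uniformly in $a$,
$$I(a)\le O_p(1)\min\{1,(a\sqrt n)^{-1}\}.$$
For $a\ge L/\sqrt n$, bounded values of $\tau$ correspond to $m=O(1/L)$. Using (10), with (11) for domination, we get $a\sqrt n\,I(a)=\sqrt\lambda\,e^{\xi_n^2/2}+o_p(1)$ uniformly in this range.

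Let $\varphi$ be the prior density of $a$, and put
$$c_n=\sqrt{\lambda/n}\int_{L/\sqrt n}^1\frac{\varphi(a)}a\,da.$$
For $\phi>1$, $c_n$ has order $n^{-1/2}$, and the range $a<L/\sqrt n$ contributes $O_p((L/\sqrt n)^\phi)$. For $\phi=1$, $c_n$ has order $n^{-1/2}L$, and that range contributes $O_p(n^{-1/2}\log L)$. In both cases
$$\Lambda_n/c_n=e^{\xi_n^2/2}+o_p(1),$$
under the null hypothesis and under the alternative. The limit law is continuous, so the test is powerless. ∎

Theorem 5 is compatible with the Neyman–Pearson lemma. The exact Bayes test maximizes the power averaged over the prior, and the prior gives vanishing weight to these alternatives.

## 6. Numerical values of the boundary

For $\phi\ge1$, minimizing the convex objective in (23) gives
$$\rho_{\phi,k}^2=\Big(1+\frac{\phi-1}k\Big)\Big(1+\frac{\lambda+\min(\lambda,\phi-1)}{2k}\Big).$$
The minimizer lies in $(0,1/2)$ when $\phi-1<\lambda$, and in $(1,\infty)$ when $\phi-1>\lambda$.

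Table 1 lists values of (23) for $\sigma=1$. They are asymptotic constants, not simulation results. The last row uses the value $\phi=20$ from the experiments in [4].

*Table 1. Detection boundaries of the VB test for $\sigma=1$. Smaller values are better.*

| $\phi$ | $\theta_\phi(1/2)$ | $\theta_\phi(1)$ | $\rho_{\phi,1}$ |
|---|---|---|---|
| 1/2 | 0.375 | 0.732 | 1.366 |
| 1 | 0.25 | 0.5 | 1.225 |
| 2 | 1 | 2 | 2 |
| 20 | 14.5 | 20 | 6.325 |

At $\rho=1/2$, the choice $\phi=20$ requires 58 times as much divergence as $\phi=1$. It also requires a single outlier to lie more than five times as far from the origin.

## 7. Conclusion

For fixed hyperparameters and the globally minimized free energy, we determined the detection boundary of the VB test against sparse mixtures and outliers at $\rho\sqrt{2\log n}$. Every fixed choice of $(\phi,\sigma)$ misses some detectable alternatives. For each $\sigma$, the boundary is lowest exactly at the phase transition point. For $\phi\ge1$, the VB test needs strictly less signal in these problems than the exact Bayes test that it approximates.

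We have not treated the power on the boundary itself, hyperparameters that depend on $n$, or local optima of the VB-EM algorithm.

## Appendix A. Proof of Lemma 2

(a) By symmetry, let $m>0$. We have $nEw^p=u^pn^{1+p(p-1)s^2}$, which equals $v^p$ for the stated $p$. The upper bound follows from $\chi(x)\le x^p$ for $1\le p\le2$.

For the lower bound, use $\chi(x)\ge\min(x,x^2)/4$ and $D\ge nP(Z>t)\chi(w(t))$, with $t$ chosen as follows.

| Range | $t$ | Lower bound on $nP(Z>t)$ | $w(t)$ |
|---|---|---|---|
| $s\le1/2$ | $2s\sqrt{2L}$ | $cL^{-1/2}n^{1-4s^2}$ | $vn^{-(1-4s^2)/2}$ |
| $1/2\le s\le1$ | $\sqrt{2L}$ | $cL^{-1/2}$ | $v$ |
| $s\ge1$ | $s\sqrt{2L}$ | $cL^{-1/2}n^{1-s^2}$ | $vn^{s^2-1}$ |

Each row gives $D\ge cL^{-1/2}\min(v,v^2)$.

(b) On $\mathcal R_n$ we have $u\le L^3n^{-1/2-\eta^2}$. So $nu^2$, $ku$ and $kD/n$ tend to zero uniformly. Since $1-a+ae_m=(1+w)/(1+u)$ and $E\log(1+w)=u-D/n$,
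$$\ell_n=A-D+S+o(1),\qquad S=\sum_{i>k}\big[\log\{1+w(Z_i)\}-E\log(1+w)\big].$$
To bound $S$, we may assume $m>0$ and $u>0$. Put $y=w/(1+w)$ and $g=\sqrt{nf}\,y$. We have $\log\{1+w(z)\}=\int_{-\infty}^zm\,y(x)\,dx$ and $\Phi(1-\Phi)\le Cf/(1+|x|)$. So (19), applied to $Z_{k+1},\dots,Z_n$, gives
$$|S|\le O_p(\sqrt{\log L})\;m\int\frac{g(x)}{\sqrt{1+|x|}}\,dx,$$
where the random factor does not depend on $(a,m)$.

Since $y^2\le2\chi(w)$, we have $\int g^2\le2D$. Moreover,
$$(\log g)'=-x/2+m(1-y),\qquad(\log g)''\le-1/2.$$
As $w(m/2)=u\le1$, the mode $x_0$ of $g$ lies in $[m/2,2m]$. By the Cauchy–Schwarz inequality, the range $|x-x_0|\le\log L$ contributes at most $C\sqrt{D(\log L)/m}$ to the integral.

Outside this range we use $g(x)\le g(x_0)e^{-(x-x_0)^2/4}$. Since $y$ is increasing,
$$2D\ge ny(x_0)^2P(Z>x_0)\ge c\,g(x_0)^2/m.$$
The remaining contribution is thus at most $C\sqrt{mD}\,e^{-(\log L)^2/4}$, which is of smaller order. Because $m$ has order $\sqrt L$,
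$$|S|\le O_p(L^{1/4}\log L)\sqrt D=o_p(1)(D+L)$$
uniformly on $\mathcal R_n$. ∎
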